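# Sharp inflation constants for the wild bootstrap of high-dimensional U-statistics without non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian wild bootstrap for the sup-norm of a high-dimensional U-statistic resamples an estimate of the Hájek projection. It is known to be valid when that projection dominates. We determine how far off it can be otherwise. Between the non-degenerate and the completely degenerate regimes, its coverage can tend to zero at every nominal level. Under a scale-free condition that allows exponentially growing dimension, the critical factor by which its quantile must be inflated is a constant $C_r$ depending only on the order $r$. We have $C_2=2/\sqrt3$, $C_3=\sqrt{3/2}$ and $C_r\uparrow\pi/2$. We identify $C_r$ as the best constant in the Maurey–Pisier inequality for vector-valued polynomials of degree $r$. With no condition on the dimension, an exact finite-sample identity still bounds the expected error by the expected bootstrap error. For order two, the sharp constant is then $\sqrt{2\pi}$.

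## 1. Introduction

Let $X_1,\dots,X_n$ be iid with law $F$, and let $h$ be a symmetric $\mathbb R^d$-valued kernel of fixed order $r\ge2$, with $n>r$. Put
$$U=\binom nr^{-1}\sum_{|I|=r}h(X_I),\qquad \theta=\mathbb EU,\qquad T=U-\theta .$$
We study the sup-norm $\|T\|$ when $d$, $F$ and $h$ may all depend on $n$.

For $r=2$, Chen [6] proposed to estimate the Hájek projection from an independent training sample $X_1',\dots,X_n'$ with law $F$. For general order, this *decoupled* estimator and the later *jackknife* estimator of [7, 8] are, respectively,
$$\hat g_i=\binom n{r-1}^{-1}\sum_{|J|=r-1}h(X_i,X'_J)-U(X'),\qquad 
\hat g_i=\binom{n-1}{r-1}^{-1}\sum_{|J|=r-1,\ J\not\ni i}h(X_i,X_J)-U .$$
Given independent $N(0,1)$ multipliers $e_i$, set
$$S=\frac rn\sum_{i=1}^ne_i\hat g_i ,$$
and let $\hat a(1-\alpha)$ be the conditional $(1-\alpha)$-quantile of $\|S\|$ given the data. Unless stated otherwise, our results cover both estimators.

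Theorem 3.1 of [6] gives $\mathbb P(\|T\|\le\hat a(1-\alpha))\to1-\alpha$ under moment conditions and a growth condition on $d$. It also requires the variances of the Hájek projection to be bounded below. Whether this holds depends on the unknown $F$.

**Example 1.1.** The kernel $h(x,y)=(x_jy_j)_{j\le d}$ estimates the squared means $\mu_j^2$. Its Hájek projection has coordinates $\mu_j(x_j-\mu_j)$, so weak signals bring it close to degeneracy.

**Example 1.2.** For centered data, the covariance kernel $(x-y)(x-y)^\top/2$ has Hájek projection $(xx^\top-\Sigma)/2$. A diagonal entry is degenerate when the corresponding variable is a balanced binary one.

The thresholding rule in [6, Section 4.1] multiplies $\hat a(1-\alpha)$ by a free constant $\beta^{-1}>1$. This suggests a question: *can such a constant take the place of the non-degeneracy assumption, and how large must it be?*

One might expect that no inflation is needed, because the jackknife overestimates variances [11]. Our first contribution is to show that this fails in high dimensions and to find the critical constant. It is
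$$C_r=\max\big\{p(1)-p(0):\ \deg p\le r,\ \ \sqrt{1-s^2}\,|p'(s)|\le1\text{ on }[-1,1]\big\},\tag{1}$$
where $p$ ranges over real polynomials. Suppose that $\|T\|$ concentrates around its mean. Then any inflation above $C_r$ gives coverage tending to one, while any inflation below $C_r$ can give coverage tending to zero. Without concentration, the same constant determines whether lowering $\alpha$ can secure a prescribed coverage.

Our second contribution removes the condition on the dimension as well. Let $\iota=\phi\circ\Phi^{-1}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function, and put
$$C_r^*=\max\big\{p(1)-p(0):\ \deg p\le r,\ \ \iota(s)\,|p'(s)|\le1\text{ on }[0,1]\big\}.\tag{2}$$
For every integrable kernel, a copy of $T$ is a conditional expectation of $(1+O(1/n))\,C_r^*S$. The constants satisfy
$$C_2=\tfrac2{\sqrt3},\qquad C_3=\sqrt{\tfrac32},\qquad C_r\uparrow\tfrac\pi2,\qquad C_2^*=\sqrt{2\pi},\qquad C_r^*\uparrow\infty.\tag{3}$$

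The bootstrap theory in [6, 7, 8] assumes non-degeneracy. Imai and Koike [14] allow the dominant Hoeffding component to be unknown, in regimes where $T$ remains approximately Gaussian. Cai and Hu [2] treat canonical kernels of order two, and give a different, quadratic bootstrap for positive semidefinite ones. Uniform inference across degeneracy regimes for exchangeable arrays is studied in [16, 17], for fixed-dimensional parameters. Decoupling and multiplier inequalities [10, 13] compare expected norms up to unspecified constants. To our knowledge, neither the failure of coverage nor the sharp constants above have appeared before.

**Notations and definitions.** We write $|\cdot|$ for the Euclidean norm, $\|\xi\|_q=(\mathbb E\|\xi\|^q)^{1/q}$, and $\ell=4\log(dn)$. The letter $g$ denotes a $N(0,1)$ variable. Constants in $\lesssim$ depend only on $r$ and on parameters held fixed in the argument. The Hoeffding decomposition is
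$$h(x_1,\dots,x_r)-\theta=\sum_{\emptyset\ne I\subset[r]}f_{|I|}(x_I),\qquad T=\sum_{k=1}^rT_k,\qquad T_k=\binom rk\binom nk^{-1}\sum_{|I|=k}f_k(X_I),$$
where $f_k$ has mean zero in each argument. For a vector-valued polynomial $P$, let $DP(z,y)=\frac d{dt}P(z+ty)|_{t=0}$. The vectors $Z,G,G_1,G_2,\dots$ are independent and standard Gaussian.

## 2. Gaussian approximation

Let $b=\max_{k\le r,\,j\le d}n^{-k/2}\|f_{k,j}\|_\ell$. We call a sequence $(d,F,h)$ *admissible* if $0<b<\infty$ and
$$\frac{b^2\,\ell^{\,r+3}}{n\,\|T\|_2^2}\longrightarrow0.\tag{GA}$$

**Remark 1.** Condition (GA) is invariant under rescaling of $h$ and requires no Hoeffding component to dominate. For the subexponential kernels of [6, (GA.1)], with scale $B_n$, one has $b\lesssim B_n\ell/\sqrt n$ and $\|T\|_2\gtrsim n^{-1/2}$. Thus (GA) follows from $B_n^2\ell^7=o(n)$, which is implied by [6, (GA.2)].

Condition (GA) also holds if $h$ is uniformly bounded, $f_1=\dots=f_{k-1}=0$, some coordinate of $f_k$ has variance bounded below, and $\log d=o(n^{1/(r+3)})$. It does not cover the polynomial-moment case of [6].

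Let $S_1,S_2,\dots$ be bootstrap replicates computed from the same data.

**Theorem 2.1** (Joint approximation of the statistic and its bootstrap). *Consider an admissible sequence, scaled so that $\|T\|_2=1$. There are $\mathbb R^d$-valued polynomials $P=P_n$ of degree at most $r$, with $\mathbb EP(Z)=0$ and $\|P(Z)\|_2\to1$, such that for every fixed $m$ and Lipschitz function $\psi$,*
$$\mathbb E\psi\big(\|T\|,\|S_1\|,\dots,\|S_m\|\big)-\mathbb E\psi\big(\|P(Z)\|,\|DP(Z',G_1)\|,\dots,\|DP(Z',G_m)\|\big)\to0 .$$
*Here $Z'=Z$ for the jackknife estimator, and $Z'$ is a further independent copy of $Z$ for the decoupled estimator.*

The bootstrap therefore samples the derivative of the polynomial that represents $T$. The next theorem compares the two.

**Theorem 2.2** (Sharp Maurey–Pisier inequality for polynomials). *Let $P$ be a polynomial of degree at most $r$ with values in a normed space, and suppose $\mathbb EP(Z)=0$. On an extension of the probability space there is a standard Gaussian vector $A$ with*
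$$P(A)=C_r\,\mathbb E[DP(Z,G)\mid A].\tag{4}$$
*For every $q\in[1,\infty)$,*
$$r^{-1}\|DP(Z,G)\|_q\le\|P(Z)\|_q\le C_r\|DP(Z,G)\|_q.\tag{5}$$
*Both constants are optimal for every $q$, already among sup-norms.*

**Remark 2.** For general smooth functions, the upper bound holds with $\pi/2$ in place of $C_r$ [19]. The lower bound is a vector-valued form of [12, Theorem 9], and we prove it by the same rotation. Conditioning on a linear combination of Gaussian vectors is a standard device in decoupling [10, 15]. Our duality step follows an idea of Figiel, as used in [12, Section 3.3].

## 3. Wild bootstrap

Call a sequence *stable* if $\|T\|/\mathbb E\|T\|\to1$ in probability. This is the usual behaviour of a maximum over many weakly dependent, light-tailed coordinates of comparable size.

**Theorem 3.1** (Range of the bootstrap error). *The following statements hold.*

*(i) For every admissible sequence,*
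$$r^{-1}-o(1)\le\frac{\mathbb E\|T\|}{\mathbb E\|S\|}\le C_r+o(1).$$

*(ii) For every stable admissible sequence and fixed $\alpha\in(0,1)$,*
$$\frac{\|T\|}{\hat a(1-\alpha)}=\frac{\mathbb E\|T\|}{\mathbb E\|S\|}+o_{\mathbb P}(1).$$

*(iii) Each of $C_r$ and $r^{-1}$ is the limit of this ratio along a stable admissible sequence with $\theta=0$ and $\log d=O(\log n\log\log n)$.*

**Remark 3.** For $r=2$, the sequence attaining $2/\sqrt3$ is an instance of Example 1.1, up to an affine change of the kernel. Its linear and quadratic Hoeffding components have the same order of magnitude.

Such a mixture is necessary. If only $f_k$ is nonzero, with $k\ge2$, then the polynomial constructed in Theorem 2.1 lies in the $k$th Wiener chaos. Identity (11) below, with $s^2=1-1/k$, has multiplier $\sqrt k\,(1-1/k)^{(k-1)/2}\ge1$. Hence $\mathbb E\|T\|\le(1+o(1))\mathbb E\|S\|$ in that case.

To treat sequences that need not be stable, define the worst-case non-coverage
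$$\mathcal E(c,\alpha)=\sup\ \limsup_{n\to\infty}\ \mathbb P\big(\|T\|>c\,\hat a(1-\alpha)\big),$$
where the supremum is over all admissible sequences.

**Theorem 3.2** (Critical inflation).

*(i) If $0<c<C_r$, then $\mathcal E(c,\alpha)=1$ for every $\alpha\in(0,1)$.*

*(ii) If $c>C_r$, then as $\alpha\to0$,*
$$\mathcal E(c,\alpha)=\big(\log(1/\alpha)\big)^{-\frac1{2r-2}+o(1)} .$$

**Remark 4.** Above $C_r$, any prescribed coverage can be guaranteed by a choice of $\alpha$ that does not depend on the dimension or the kernel. The nominal level is not restored, since the rate in (ii) is slow. That rate is attained with $d=1$, whereas the non-coverage along stable sequences tends to zero for every fixed $\alpha$. We do not settle the case $c=C_r$.

We now drop (GA). Put $\kappa_n=1+1/n$ for the decoupled estimator and $\kappa_n=1-r/n$ for the jackknife estimator.

**Theorem 3.3** (Arbitrary dimension). *Let $h$ be an integrable kernel with values in a separable Banach space.*

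*(i) On an extension of the probability space there is an iid sample $Y=(Y_1,\dots,Y_n)$ from $F$ such that*
$$U(Y)-\theta=\kappa_n^{-1}C_r^*\,\mathbb E[S\mid Y].$$
*In particular, $\|T\|_q\le\kappa_n^{-1}C^*_r\|S\|_q$ for all $q\ge1$.*

*(ii) Consider the jackknife estimator with any $r$, or the decoupled estimator with $r=2$. There is a sequence of uniformly bounded kernels with $\log d=O(n\log n)$ for which $\|T\|\ge C_r^*-o(1)$ surely and $\mathbb E(\|S\|-1)_+\to0$. Hence $C_r^*$ is optimal in these cases, and any smaller inflation can give coverage tending to zero.*

## 4. Statistical applications

### 4.1 Tuning parameter selection for thresholded estimators

Let $h$ take values in the symmetric matrices, and suppose that $\theta$ has at most $k_0$ nonzero entries in each row. As in [6], put $\tau_*=\beta^{-1}\hat a(1-\alpha)$. Let $\hat\theta$ retain those entries of $U$ whose modulus exceeds $\tau_*$.

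**Corollary 4.1.** *Fix $\alpha\in(0,1)$. If $0<\beta<1/C_r$ and the sequence is stable and admissible, then with probability tending to one, $\hat\theta$ has no false nonzero entry and*
$$\|\hat\theta-\theta\|_{\rm op}\le3r\beta^{-1}k_0\|T\|.$$
*If $\beta>1/C_r$, there is a stable admissible sequence with $\theta=0$ and $\mathbb P(\hat\theta\ne0)\to1$.*

For order two, the critical value of $\beta$ is thus $\sqrt3/2$.

### 4.2 Simultaneous inference

Consider the test that rejects $\theta=\theta_0$ when $\|U-\theta_0\|>c\,\hat a(1-\alpha)$. With $c=1$, its size can tend to one for the kernel of Example 1.1. With $r=2$ and $c=1.16$, it is conservative along every stable admissible sequence. Its critical value then exceeds the true quantile by a factor of at most $2.32+o(1)$.

For the sample covariance matrix, Theorem 3.3 shows that the decoupled bootstrap satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le\sqrt{2\pi}\,\mathbb E\|S\|$ in every dimension, given only second moments. For Kendall's tau matrix, the same bound holds for every $F$.

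## 5. Proofs of the main results

We use four known facts. In (F2) and (F3), $P$ is a nonzero polynomial of degree at most $k$ with values in a normed space.

- **(F1)** For real martingale differences $\xi_i$ and $q\ge2$, $\|\sum\xi_i\|_q^2\le(q-1)\sum\|\xi_i\|_q^2$ [20]. Pairing with an independent standard Gaussian vector extends this to finite-dimensional Hilbert spaces.
- **(F2)** $\|P(Z)\|_q\le K(q,k)\|P(Z)\|_1$. If $P$ is real and lies in the $k$th chaos, then $\|P(Z)\|_q\le q^{k/2}\|P(Z)\|_2$ for $q\ge2$ [10, Section 3.2].
- **(F3)** $\mathbb P(\|P(Z)\|\le t\,\mathbb E\|P(Z)\|)\le K(k)\,t^{1/k}$ for $t>0$ [3, Theorem 8].
- **(F4)** For a real locally Lipschitz function $f$ and $q\ge1$, $\|f(Z)-\mathbb Ef(Z)\|_q\le\frac\pi2\|g\|_q\,\big\||\nabla f(Z)|\big\|_q$ [19].

### 5.1 An invariance principle with relative error

Let $V_1,\dots,V_n$ be independent centered vectors with identity covariance and finite moments of all orders. Let $W_1,\dots,W_n$ be independent standard Gaussian vectors of the same dimension, independent of $V$. A *hybrid* $H$ takes, for each $i$, either $H_i=V_i$ or $H_i=W_i$. A *multilinear polynomial* is a sum $Q=\sum_{1\le|I|\le r}Q_I$ in which $Q_I$ depends only on $(v_i)_{i\in I}$ and is linear in each of these vectors.

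**Lemma 5.1.** *Let $q\ge2$.*

*(a) Let $\xi_1,\xi_2,\dots$ be independent. For $|I|=k$, let $Y_I$ be a function of $\xi_I$ with values in a finite-dimensional Hilbert space and with mean zero in each argument. Then $\|\sum Y_I\|_q^2\le q^k\sum\|Y_I\|_q^2$.*

*(b) For a real multilinear polynomial $Q$ and any hybrid $H$, $\|Q(H)\|_q^2\lesssim q^r\sum_I\|Q_I(V)\|_q^2$.*

*Proof.* For (a), group the terms by $\max I$ and apply (F1). Apply the induction hypothesis to the $i$th group conditionally on $\xi_i$, and use Minkowski's inequality in $L^{q/2}$.

For (b), it suffices to treat the sets $I$ with exactly $k$ non-Gaussian and $k'$ Gaussian indices. Conditionally on $V$, (F2) bounds the $L^q$ norm of their sum by $q^{k'/2}$ times its $L^2(W)$ norm. Let $Y_J$ be the sum of those terms whose non-Gaussian index set is $J$, viewed as an $L^2(W)$-valued variable. These terms are orthogonal in $L^2(W)$. Since $V_i$ and $W_i$ have equal covariances,
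$$\|Y_J\|_q^2=\Big\|\sum_I\mathbb E[Q_I(V)^2\mid V_J]\Big\|_{q/2}\le\sum_I\|Q_I(V)\|_q^2,$$
where $I$ runs over the terms of $Y_J$. Now apply (a). ∎

The next lemma uses Lindeberg replacement [18] with a smooth maximum [4, 9]. We bound third derivatives by second derivatives, as in self-concordant analysis [1], and then sum the second-order terms by convexity.

**Lemma 5.2.** *Fix $m$. For each $n$, let $Q=(Q^0,\dots,Q^m)$ be multilinear with values in $(\mathbb R^d)^{m+1}$, and put $\Delta_i=\sum_{I\ni i}Q_I$. Suppose that $\|\Delta_i(H)\|_\ell\le\lambda$ for all $i$ and all hybrids, where $0<\lambda\ell\to0$. If one of $\|Q(V)\|_2$ and $\|Q(W)\|_2$ is bounded, then so is the other, and*
$$\mathbb E\psi\big((\|Q^l(V)\|)_{l}\big)-\mathbb E\psi\big((\|Q^l(W)\|)_{l}\big)\to0$$
*for every Lipschitz $\psi$ and for $\psi(x)=|x|^2$.*

*Proof. Step 1. Smoothing.* Put $\eta=(\lambda\ell)^{1/2}$ and $\omega=\ell/\eta$, so that $\omega\lambda=\eta\to0$. Take $n$ large, so that $\omega\ge1$. Define
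$$F_l(x)=\omega^{-1}\log\sum_{j=1}^d2\cosh(\omega x_j^l),\qquad\Lambda=\sum_{l=0}^m(1+F_l)^2 .$$
Then $0\le F_l(x)-\|x^l\|\le\eta$, and $\Lambda$ is convex.

Let primes denote derivatives in a direction $y$. The numbers $F_l'$, $F_l''/\omega$ and $F_l'''/\omega^2$ are the first three cumulants of a variable bounded by $\|y\|$. Hence
$$|F_l'|\le\|y\|,\qquad0\le F_l''\le\omega\|y\|^2,\qquad|F_l'''|\le2\omega\|y\|F_l'' .$$
Let $\Psi$ be either $\Lambda$ or $\psi(F_0,\dots,F_m)$, where $\psi$ has bounded derivatives of orders one to three. Since $\Lambda''=2\sum_l[(1+F_l)F_l''+(F_l')^2]$, the chain rule gives
$$|\Psi''|\lesssim\Lambda'',\qquad|\Psi'''|\lesssim\omega\|y\|\Lambda''.$$
In particular, if $\omega\|y\|\le1$, then $\Lambda''$ changes by at most a bounded factor between $x$ and $x+y$. The remainder $R_\Psi(x,y)$ after the second-order Taylor expansion at $x$ therefore satisfies
$$|R_\Psi|\lesssim\omega\|y\|\,\Lambda''(x)[y,y]\ \text{ if }\omega\|y\|\le1,\qquad|R_\Psi|\lesssim\omega\|y\|^2(1+\|x\|+\|y\|)\ \text{ always}.\tag{6}$$

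*Step 2. Interpolation.* Independently for each $i$, let $H_i^t=W_i$ with probability $t$, and $H_i^t=V_i$ otherwise. Put $u_\Psi(t)=\mathbb E\Psi(Q(H^t))$ and $u=u_\Lambda\ge1$.

Write $Q(H^t)=x_i+\Delta_i$, where $x_i$ does not involve the $i$th vector. Let $\Delta_i^V$ and $\Delta_i^W$ be the values of $\Delta_i$ when that vector is $V_i$ and $W_i$. Then
$$u_\Psi'(t)=\sum_i\mathbb E\big[\Psi(x_i+\Delta_i^W)-\Psi(x_i+\Delta_i^V)\big].$$
Given the other vectors, the two increments have mean zero and the same covariance. So the first two Taylor terms cancel. Moreover $\gamma_i=\mathbb E\Lambda''(x_i)[\Delta,\Delta]$ is the same for all $\Delta\in\{\Delta_i,\Delta_i^V,\Delta_i^W\}$.

For each such $\Delta$ we have $\mathbb E\|\Delta\|^4\mathbf 1\{\|\Delta\|>3\lambda\}\le3^{4-\ell}\lambda^4$. Use the first bound in (6) on $\{\|\Delta\|\le3\lambda\}$. On the complement use the second bound, the Cauchy–Schwarz inequality, and $\|x_i\|_2\le u^{1/2}+\lambda$. This gives
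$$\mathbb E|R_\Psi(x_i,\Delta)|\lesssim\eta(\gamma_i+u/n),\qquad|u_\Psi'|\lesssim\eta\Big(\sum_i\gamma_i+u\Big).\tag{7}$$

*Step 3. The second-order terms.* By Taylor expansion, convexity and (7),
$$\big(\tfrac12-O(\eta)\big)\gamma_i\le\mathbb E\big[\nabla\Lambda(Q(H^t))^\top\Delta_i\big]+O(\eta u/n).\tag{8}$$
Let $Q_{(k)}=\sum_{|I|=k}Q_I(H^t)$, so that $\sum_i\Delta_i=\sum_kkQ_{(k)}$. For $\rho\in[0,1]$, the sum $\sum_k\rho^kQ_{(k)}$ is an average of conditional expectations of $Q(H^t)$: reveal each $H_i^t$ independently with probability $\rho$. Polynomial interpolation in $\rho$ then gives $\|Q_{(k)}\|_2\lesssim\|Q(H^t)\|_2\le u^{1/2}$.

Since $|\nabla\Lambda^\top y|\lesssim\Lambda^{1/2}\|y\|$, summing (8) gives $\sum_i\gamma_i\lesssim u$. Thus $|u_\Psi'|\lesssim\eta u$. Gronwall's inequality with $\Psi=\Lambda$ shows that $u$ is bounded on $[0,1]$. Hence $u_\Psi(1)-u_\Psi(0)\to0$ for both choices of $\Psi$.

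Mollification extends the conclusion to Lipschitz $\psi$. Combining the case $\Psi=\Lambda$ with a linear $\psi$ gives the case $\psi(x)=|x|^2$. ∎

### 5.2 Proof of results in Section 2

**Proof of Theorem 2.1.** *Step 1. The main part of $S$.* Let $\tilde X=X'$ in the decoupled case and $\tilde X=X$ in the jackknife case. Define
$$S^0=\sum_{k=1}^r\binom rk\binom nk^{-1}\sum_{|I|=k}\sum_{i\in I}e_if_k(X_i,\tilde X_{I\setminus i}).$$
Let $\operatorname{Av}$ denote an average over subsets of $[n]$ in the decoupled case, and over subsets of $[n]\setminus\{i\}$ in the jackknife case. The Hoeffding decomposition gives
$$\hat g_i=\sum_k\binom{r-1}{k-1}\operatorname*{Av}_{|J|=k-1}f_k(X_i,\tilde X_J)+\sum_k\binom{r-1}k\operatorname*{Av}_{|J|=k}f_k(\tilde X_J)-\big(U(\tilde X)-\theta\big).\tag{9}$$
If its averages are restricted to $J\not\ni i$, the first sum contributes exactly $S^0$ to $S$. In the decoupled case, the unrestricted average differs from the restricted one by $\frac{k-1}n(\operatorname{Av}_{J\ni i}-\operatorname{Av}_{J\not\ni i})$.

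Thus $S-S^0=\frac rn\sum_ie_iR_i$, where $R_i$ depends only on the data. Lemma 5.1(a), applied to each average, gives $\|R_{i,j}\|_\ell\lesssim\ell^{r/2}b$. Since $d^{1/\ell}\lesssim1$, (F1) yields
$$\|S-S^0\|_\ell\lesssim\ell^{(r+1)/2}b/\sqrt n\to0.\tag{10}$$

*Step 2. Reduction to a polynomial.* Replace $h$ by its conditional expectation given $\mathcal G^{\otimes r}$, where $\mathcal G$ is a finite $\sigma$-field on the sample space, as in [2]. This commutes with the Hoeffding projections and does not increase $b$. By martingale convergence, $\mathcal G=\mathcal G_n$ can be chosen so that $T$ and $S^0$ change by $o(1)$ in $L^2$.

Let $\chi$ be the vector formed by an orthonormal basis of the centered $\mathcal G$-measurable functions. Expanding each $f_k$ in this basis produces a multilinear polynomial $P$ with
$$T=P\big((\chi(X_i))_i\big),\qquad S^0=DP\big((\chi(\tilde X_i))_i,\ (e_i\chi(X_i))_i\big).$$
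Let $V_i$ consist of $\chi(X_i),e_{i1}\chi(X_i),\dots,e_{im}\chi(X_i)$, together with $\chi(X_i')$ in the decoupled case. Here $e_{il}$ is the $i$th multiplier of the $l$th replicate. The $V_i$ are independent and centered, with identity covariance. The vector $(T,S_1^0,\dots,S_m^0)$ is a multilinear polynomial $Q(V)$, and $Q(W)$ has the law of $(P(Z),DP(Z',G_1),\dots,DP(Z',G_m))$.

*Step 3. Replacement.* For $|I|=k$, each coordinate of $Q_I(V)$ has $L^\ell$ norm $\lesssim\ell^{1/2}n^{-k/2}b$. At most $n^{k-1}$ such sets contain a given $i$. By Lemma 5.1(b), we may take $\lambda\asymp\ell^{(r+1)/2}b/\sqrt n$ in Lemma 5.2, and (GA) says that $\lambda\ell\to0$.

The case $m=0$ gives $\|P(Z)\|_2\to1$. The lower bound in (5), proved independently below, then shows that $\|Q(W)\|_2$ is bounded for each $m$. Lemma 5.2 and (10) finish the proof. ∎

**Lemma 5.3.** *The relations (3) hold. Moreover, let $(w,\mathcal I,C)$ be either $(\sqrt{1-s^2},[-1,1],C_r)$ or $(\iota,[0,1],C_r^*)$. There is a random pair $(\epsilon,s)\in\{\pm1\}\times\mathcal I$ with*
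$$C\,\mathbb E\big[k\,\epsilon\,w(s)\,s^{k-1}\big]=1,\qquad k=1,\dots,r .$$

*Proof.* The functional $wp'\mapsto p(1)-p(0)$ has norm $C$ on a finite-dimensional subspace of the continuous functions on $\mathcal I$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of total variation $C$. Draw $s$ from the normalized total variation measure, let $\epsilon$ be the sign of the measure at $s$, and take $p(s)=s^k$.

For $r=2$ we have $p(1)-p(0)=p'(1/2)\le1/w(1/2)$. Equality is attained in (1) by $p'(s)=4(1+s)/(3\sqrt3)$, and in (2) by $p'=\sqrt{2\pi}$. For $r=3$ in (1),
$$p(1)-p(0)=\sum_\pm\Big(\frac12\pm\frac{\sqrt3}4\Big)p'\Big(\pm\frac1{\sqrt3}\Big)\le\sqrt{\frac32}.$$
Equality holds when $p'$ is a suitable multiple of $1+s^2$, because $(1+s^2)\sqrt{1-s^2}$ is largest at $s^2=1/3$.

Finally, $C$ is nondecreasing in $r$ and is at most $\int_0^1ds/w(s)$. Uniform polynomial approximation of the truncations of $1/w$ shows that this integral is the limit. It equals $\pi/2$ in the first case and $\infty$ in the second. ∎

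**Proof of Theorem 2.2.** Let $a^2+s^2=1$ and $A=aG+sZ$. Put $\mathsf e_v(z)=\exp(v^\top z-|v|^2/2)$. Then
$$\mathbb E\Big[\exp\big(v^\top(Z+tG)-(1+t^2)|v|^2/2\big)\,\Big|\,A\Big]=\mathsf e_{(s+ta)v}(A).$$
Differentiate at $t=0$ and compare the terms of degree $k$ in $v$. For the chaos decomposition $P=\sum_{k=1}^rP_k$, this gives
$$\mathbb E[DP(Z,G)\mid A]=\sum_{k=1}^rk\,a\,s^{k-1}P_k(A).\tag{11}$$
Now draw $(\epsilon,s)$ from the first case of Lemma 5.3, independently of $(Z,G)$, and take $a=\epsilon\sqrt{1-s^2}$. Then $A$ is standard Gaussian and independent of $(\epsilon,s)$. Averaging (11) gives (4), and Jensen's inequality gives the upper bound in (5).

M. Riesz's interpolation formula [5, Chapter X] provides numbers $c_i$ and $\vartheta_i$ with $\sum|c_i|=r$ such that $\tau'(0)=\sum c_i\tau(\vartheta_i)$ for every trigonometric polynomial $\tau$ of degree at most $r$. By linearity it applies to $\tau(\vartheta)=P(Z\cos\vartheta+G\sin\vartheta)$. Each $\tau(\vartheta_i)$ has the law of $P(Z)$, so the lower bound follows.

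For optimality, let $N\to\infty$ and consider two choices of a polynomial $p$ and a finite set $\mathcal U\subset\mathbb C^N$:

- **(a)** $p$ attains (1), with $p(0)=0$, and $\mathcal U$ is a $1/N$-net of the real unit sphere.
- **(b)** $p(s)=s^r$, and $\mathcal U$ is a $1/N$-net of the set of vectors $u_1+\mathrm iu_2$ with $u_1,u_2$ real and orthonormal.

In both cases we can take $\log|\mathcal U|\lesssim N\log N$. If $\zeta,\zeta',\gamma\in\mathbb R^N$ have norms tending to one and $\gamma^\top\zeta'\to0$, then
$$\Big(\max_{u\in\mathcal U}|\operatorname{Re}p(u^\top\zeta)|,\ \max_{u\in\mathcal U}\big|\operatorname{Re}[p'(u^\top\zeta')\,u^\top\gamma]\big|\Big)\to\begin{cases}(C_r,1)&\text{in case (a)},\\(1,r)&\text{in case (b)}.\end{cases}\tag{12}$$
By continuity, it suffices to check (12) for unit vectors with $\gamma\perp\zeta'$ and without discretization.

In case (a), $\max_{[-1,1]}|p|=C_r$, because $s\mapsto\pm p(ts)$ is feasible in (1) whenever $|t|\le1$. The pairs $(u^\top\zeta',u^\top\gamma)$ fill the unit disc, so the second maximum is $\max_s\sqrt{1-s^2}\,|p'(s)|=1$.

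In case (b), the bound $|u^\top x|\le|x|$ for real $x$ gives the upper bounds. They are attained at $u_1=\zeta$ and at $u=e^{-\mathrm i\pi/(2r)}(\zeta'+\mathrm i\gamma)$.

Let $P(Z)$ have coordinates $\operatorname{Re}p(u^\top Z/\sqrt N)$ minus their means, which tend to zero uniformly in $u$. By (12), $(\|P(Z)\|,\|DP(Z,G)\|)$ converges in probability to $(C_r,1)$ or to $(1,r)$. Both norms are bounded by a fixed polynomial in $(|Z|+|G|)/\sqrt N$, so the convergence holds in every $L^q$. ∎

### 5.3 Proof of results in Section 3

Let $P$ be as in Theorem 2.1, and put
$$\mu=\mathbb E\|P(Z)\|,\qquad\nu=\mathbb E\|DP(Z,G)\|,\qquad\sigma(z)=\max_j|\nabla P_j(z)|,\qquad\bar\sigma=\mathbb E\sigma(Z).$$
Here $P_j$ is the $j$th coordinate of $P$. By (F2) and (5), $\mu\asymp\nu\asymp1$. For each fixed $q$,
$$\big\|\|P(Z)\|-\mu\big\|_q+\big\|\|DP(Z,G)\|-\nu\big\|_q\lesssim\bar\sigma.\tag{13}$$
Indeed, the two norms have gradients of length at most $\sigma(Z)$ and $\sigma(Z)+\max_j|\nabla^2P_j(Z)G|$. Apply the lower bound in (5), which needs no centering, to $\nabla P$ with the norm $\max_j|\cdot|$. It shows that the last term has $L^q$ norm at most $r\|\sigma(Z)\|_q$. Now (F4) and (F2) give (13).

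**Proof of Theorem 3.1.** (i) Theorem 2.1 gives $\mathbb E\|T\|=\mu+o(1)$ and $\mathbb E\|S\|=\nu+o(1)$. Apply (5) with $q=1$.

(ii) By passing to subsequences, we may assume that $\mu$ and $\nu$ converge. Stability and Theorem 2.1 give $\|P(Z)\|-\mu\to0$ in probability. By (F2), the convergence holds in every $L^q$. Selecting the coordinate that attains $\sigma(Z)$ gives
$$\|g\|_q\,\bar\sigma\le\|DP(Z,G)\|_q\le r\|P(Z)\|_q\le r+o(1).$$
Since $q$ is arbitrary, $\bar\sigma\to0$. By (13) and Theorem 2.1, $\|S\|-\nu\to0$ in probability. By Markov's inequality, the conditional probability of any fixed deviation of $\|S\|$ from $\nu$ also tends to zero in probability. Hence $\hat a(1-\alpha)=\nu+o_{\mathbb P}(1)$.

(iii) Let $N=\lceil\log n\rceil$, let $F$ be uniform on $\{\pm1\}^N$, and take $p(s)=\sum_{k\ge1}p_ks^k$ and $\mathcal U$ from case (a) or (b). Define
$$h_u(x_1,\dots,x_r)=\operatorname{Re}\sum_{k=1}^rp_k\binom rk^{-1}\sum_{I\subset[r],\,|I|=k}\ \prod_{i\in I}\big(\sqrt{n/N}\,u^\top x_i\big),\qquad u\in\mathcal U.\tag{14}$$
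Then $\theta=0$ and $b\lesssim1$. For $r=2$ in case (a), $p$ is a multiple of $2s+s^2$. So $h_u$ is an affine function of $\prod_{i=1,2}(1+\sqrt{n/N}\,u^\top x_i)$, as stated in Remark 3.

Put $y_i=u^\top X_i/\sqrt{nN}$, and define $\tilde y_i$ in the same way from $\tilde X_i$. Let $E_k$ be the $k$th elementary symmetric polynomial, and set $\Pi=\sum_kp_kn^k\binom nk^{-1}E_k$. With $ey=(e_iy_i)_i$, we have
$$T_u=\operatorname{Re}\Pi(y),\qquad S^0_u=\operatorname{Re}\frac d{dt}\Pi(\tilde y+t\,ey)\Big|_{t=0}.$$

Let $\zeta,\zeta',\gamma$ be the sums of $X_i$, $\tilde X_i$ and $e_iX_i$, each divided by $\sqrt{nN}$. Conditionally on $e$, the $N$ coordinate triples are iid. By Chebyshev's inequality, the hypotheses of (12) hold in probability. The matrices $n^{-1}\sum X_iX_i^\top$ and $n^{-1}\sum e_i^2X_iX_i^\top$ are within $O_{\mathbb P}(N/\sqrt n)$ of the identity in Frobenius norm. Therefore
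$$\max_u\big(|y|^2+|\tilde y|^2+|ey|^2\big)=O_{\mathbb P}(1/N).$$

By Newton's identities, $k!E_k(x)-(\sum x_i)^k$ is a fixed polynomial in the power sums of $x$, and each of its monomials contains a power sum of order at least two. Hence, uniformly in $u$ and $|t|\le1$,
$$\Pi(y)=p(u^\top\zeta)+o_{\mathbb P}(1),\qquad\Pi(\tilde y+t\,ey)=p(u^\top\zeta'+t\,u^\top\gamma)+o_{\mathbb P}(1).$$
The second error is a polynomial of degree at most $r$ in $t$, so its derivative at zero is also $o_{\mathbb P}(1)$. By (12) and the inequality in (10), $(\|T\|,\|S\|)$ converges in probability to $(C_r,1)$ or to $(1,r)$.

In particular $\|T\|_2\gtrsim1$, so the sequence is admissible, and Theorem 2.1 with (F2) gives $\mathbb E\|T\|\gtrsim\|T\|_2$. If $\|T\|_2\to\infty$ along a subsequence, then $\|T\|/\|T\|_2$ would tend to zero in probability and hence in $L^1$, a contradiction. So $\|T\|_2$ is bounded and $\|T\|$ converges in $L^1$. The sequence is therefore stable, and (ii) identifies the limit of the ratio. ∎

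**Proof of Theorem 3.2.** Part (i) follows from Theorem 3.1(ii) and (iii). We prove (ii).

*Step 1. Upper bound.* Write $c=(1+3\delta)C_r$ and fix $\varepsilon\in(0,1)$. For small $\alpha$, put
$$m=\lceil\alpha^{-1/2}\rceil,\qquad z=\sqrt{\log m},\qquad L=z^\varepsilon .$$
Each replicate exceeds $\hat a(1-\alpha)$ with probability at most $\alpha$. Thus
$$\mathbb P\big(\|T\|>c\,\hat a(1-\alpha)\big)\le m\alpha+\mathbb P\big(\|T\|>c\max_{l\le m}\|S_l\|\big).$$
Since $\mu\gtrsim1$, Theorem 2.1 with a Lipschitz cutoff bounds the last probability by $\mathbb P(B)+o(1)$, where
$$B=\{\|P(Z)\|+\delta\mu\ge cM\},\qquad M=\max_{l\le m}\|DP(Z',G_l)\|.$$

Suppose first that $\bar\sigma\le\mu/L$. By (5), $c\nu\ge(1+3\delta)\mu$. So on $B$, either $\|P(Z)\|-\mu\ge\delta\mu$ or $c(\nu-\|DP(Z',G_1)\|)\ge\delta\mu$. Inequality (13) with $q=1/\varepsilon$ gives $\mathbb P(B)\lesssim L^{-q}=1/z$.

Suppose instead that $\bar\sigma>\mu/L$. By (13), $\|P(Z)\|+\delta\mu\le(2+\delta)L\bar\sigma$ outside an event of probability $O(1/z)$. Selecting the coordinate that attains $\sigma(Z')$ gives $M\ge\sigma(Z')\max_{l\le m}|g_l|$, with iid standard normal $g_l$. Since $m=e^{z^2}$,
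$$\mathbb P\big(\max_l|g_l|<z\big)\le\exp\big(-m\,\mathbb P(|g|\ge z)\big)\lesssim1/z .$$
Applying (F3) to $\nabla P$, which has degree at most $r-1$, we obtain
$$\mathbb P(B)\lesssim z^{-1}+\mathbb P\big(cz\,\sigma(Z')\le(2+\delta)L\bar\sigma\big)\lesssim z^{-(1-\varepsilon)/(r-1)}.$$
Neither case uses independence of $Z$ and $Z'$. Since $\varepsilon$ is arbitrary, the upper bound follows.

*Step 2. Lower bound.* Take (14) with $N=1$ and $\mathcal U=\{1\}$. Choose the $p_k$ as the Hermite coefficients in
$$\Gamma(x):=(x+1)^r-\mathbb E(g+1)^r=\sum_{k=1}^rp_kH_k(x).$$
Now $\sum y_i^2=1$, and the higher power sums tend to zero. Newton's identities give $k!E_k(y)=H_k(\zeta)+o_{\mathbb P}(1)$. The same holds, uniformly in $i$, after deleting $y_i$. Therefore
$$T=\Gamma(\zeta)+o_{\mathbb P}(1),\qquad\max_i|\partial_i\Pi(\tilde y)-\Gamma'(\zeta')|=o_{\mathbb P}(1).$$
The sequence is admissible, because $b\lesssim1\lesssim\|T\|_2$.

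Given the data, $S$ is centered normal. By (10) and the identity $S^0=\sum_ie_iy_i\,\partial_i\Pi(\tilde y)$, its standard deviation is $|\Gamma'(\zeta')|+o_{\mathbb P}(1)$. Put $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The central limit theorem gives
$$\mathcal E(c,\alpha)\ge\mathbb P\big(|\Gamma(Z)|>c\,r\,z_\alpha|Z'+1|^{r-1}\big)\gtrsim z_\alpha^{-1/(r-1)}$$
for small $\alpha$. When $Z'=Z$, the last bound uses $\Gamma(-1)\ne0$. Finally, $z_\alpha\asymp\sqrt{\log(1/\alpha)}$. ∎

**Proof of Theorem 3.3.** (i) For either estimator, let $X'$ be an independent copy of $X$; in the decoupled case it is the training sample. Fix $(\epsilon,s)\in\{\pm1\}\times[0,1]$ and put $a=\epsilon\,\iota(s)$. Define
$$B_i=\{\epsilon e_i>\Phi^{-1}(1-s)\}\ \text{ (jackknife)},\qquad B_i=\{\epsilon e_i>\Phi^{-1}(s)\}\ \text{ (decoupled)}.$$
In both cases $\mathbb Ee_i\mathbf 1_{B_i}=a=-\mathbb Ee_i\mathbf 1_{B_i^c}$.

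Let $Y_i=X_i$ on $B_i$ and $Y_i=X_i'$ otherwise. Then $Y$ and the unselected observations are two independent samples from $F$, jointly independent of $e$. Any term $f_k$ that contains an unselected observation has conditional mean zero given $(Y,e)$.

For the jackknife estimator, with $\bar e=n^{-1}\sum e_i$,
$$S=\binom nr^{-1}\sum_{|I|=r}\Big(\sum_{i\in I}e_i-r\bar e\Big)\big(h(X_I)-\theta\big).$$
For $|J|=k$ we have $\mathbb E[e_if_k(X_J)\mid Y]=\mathbf 1\{i\in J\}\,as^{k-1}f_k(Y_J)$. Each Hoeffding term with $J\subset I$ is therefore multiplied by $(1-r/n)kas^{k-1}$. Thus
$$\mathbb E[S\mid Y]=\kappa_n\sum_{k=1}^rk\,a\,s^{k-1}T_k(Y).\tag{15}$$

For the decoupled estimator, (9) reads
$$\hat g_i=\sum_k\binom{r-1}{k-1}\Big[\operatorname*{Av}_{|J|=k-1}f_k(X_i,X_J')-\operatorname*{Av}_{|J|=k}f_k(X'_J)\Big].$$
Here
$$\mathbb E[e_if_k(X_i,X'_J)\mid Y]=\mathbf 1\{i\notin J\}\,as^{k-1}f_k(Y_i,Y_J),$$
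$$\mathbb E[e_if_k(X'_J)\mid Y]=-\mathbf 1\{i\in J\}\,as^{k-1}f_k(Y_J).$$
After summation over $i$, the two parts of the bracket contribute $n-k+1$ and $k$ times $as^{k-1}\operatorname{Av}_{|J|=k}f_k(Y_J)$. Since $r\binom{r-1}{k-1}=k\binom rk$, we again obtain (15), now with $\kappa_n=(n+1)/n$.

Finally, draw $(\epsilon,s)$ from the second case of Lemma 5.3, independently of $(X,X',e)$. The sample $Y$ is independent of this pair. Averaging (15) proves the identity, and Jensen's inequality gives the moment bound.

(ii) Let $p(s)=\sum_{k\ge1}p_ks^k$ attain (2), with $p(s)=\sqrt{2\pi}\,s$ when $r=2$. Let $F$ be uniform on $[n^2]$. For each $A\subset[n^2]$ with $|A|\le n$, put
$$h_A(x_1,\dots,x_r)=\sum_kp_k\binom rk^{-1}\sum_{I\subset[r],\,|I|=k}\ \prod_{i\in I}\mathbf 1_A(x_i).$$
Then $\theta_A=p(F(A))=O(1/n)$. For $A=\{X_1,\dots,X_n\}$ we have $U_A=p(1)$, so $\|T\|\ge C_r^*-O(1/n)$.

Let $s_A$ and $\tilde s_A$ be the proportions of $X$ and $\tilde X$ that fall in $A$. Uniformly in $i$ and $A$,
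$$r\,\hat g_{i,A}=p'(\tilde s_A)\big(\mathbf 1_A(X_i)-\tilde s_A\big)+O(1/n).$$
For every real $t$,
$$\frac1n\sum_ie_i\mathbf 1_A(X_i)\le s_At+\frac1n\sum_i(e_i-t)_+\le s_At+\mathbb E(g-t)_++\int_{\mathbb R}|\Phi_n-\Phi|,$$
where $\Phi_n$ is the empirical distribution function of the multipliers. The infimum over $t$ of the first two terms on the right is $\iota(s_A)$, and the integral has mean $O(n^{-1/2})$. The same argument applies to $-e$. Hence
$$\|S\|\le\max_A|p'(\tilde s_A)|\,\iota(s_A)+\xi_n,\qquad\mathbb E|\xi_n|\to0 .$$
The maximum is at most one. For the jackknife estimator this holds because $\tilde s_A=s_A$. For $r=2$ it holds because $p'=\sqrt{2\pi}=1/\max\iota$.

Markov's inequality now gives $\hat a(1-\alpha)\le1+o_{\mathbb P}(1)$, which proves the coverage claim. ∎

### 5.4 Proof of results in Section 4

**Proof of Corollary 4.1.** If $\beta<1/C_r$, Theorem 3.1 gives $\|T\|\le\tau_*\le\frac32r\beta^{-1}\|T\|$ with probability tending to one. On this event, every zero entry of $\theta$ is estimated by zero, and every other entry has error at most $2\tau_*$. The operator norm of a symmetric matrix is at most its largest absolute row sum, which here is at most $2k_0\tau_*$.

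For the converse, place the coordinates of (14), case (a), on the diagonal of a matrix. Then $\theta=0$ and $\|U\|/\tau_*\to\beta C_r>1$ in probability. ∎
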